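# SPARSE DUAL SOLUTIONS OF MINMAX FRACTIONAL VARIATIONAL PROBLEMS CONTAINING ARBITRARY NORMS

Claude

*Autonomous unpublished manuscript*

We determine how accurately $s$ of the $k$ ratios of a minmax fractional variational problem in $\mathbb R^n$ can represent the whole problem. The numerators are convex, uniformly so in the velocity, the denominators are concave, the constraints are convex, and the data obey fixed bounds. Some weighted quotient of at most $s$ ratios then has a minimum value and a minimizer that are both nearly optimal, with an error bound independent of $k$. For data with Lipschitz gradients, the error is $O(s^{-3})$ under state constraints with a Slater margin, and $O(s^{-1-2/(n+1)})$ under general constraints that bound the velocity. If the ratios differ only in their norm terms, it is $O(s^{-3})$ under any convex constraints. It improves to $O(s^{-3-1/(n-1)})$ if, in addition, $n\ge2$, the matrices are constant, and the norms embed isometrically in $L^1$, as square roots of quadratic forms do. All these orders are optimal in the worst case, those involving $n$ for every $n\ge2$.

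2020 Mathematics Subject Classification: 49K35, 49N15, 90C32, 90C47, 52A35.

**1. Introduction.** In this paper, we ask how many of its $k$ ratios are needed in order to solve the following problem to a given accuracy:

(P)
$$\text{Minimize }\ \varphi(x)=\max_{1\le i\le k}\frac{\Phi_i(x)}{\Psi_i(x)}=\max_{1\le i\le k}\frac{\int_0^1[f_i(t,x,\dot x)+\|A_i(t)x\|_{L(i)}]\,dt}{\int_0^1[g_i(t,x,\dot x)-\|B_i(t)x\|_{M(i)}]\,dt}\tag{1.1}$$
subject to
$$x(0)=x^a,\quad x(1)=x^b,\quad h_j(t,x,\dot x)+\|C_j(t)x\|_{N(j)}\le0\ \text{ a.e.},\quad 1\le j\le m.\tag{1.2}$$

Here $f_i,g_i,h_j$ are continuously differentiable, $A_i,B_i,C_j$ are continuous matrix functions, and the norms are arbitrary. We admit arcs in $H^1([0,1];\mathbb R^n)$, so that minima are attained. We write $\mathbb F$ for the feasible set and $\lambda^*$ for the optimal value.

Zalmai [23], building on [7], constructed ten dual problems for (P). Each has among its variables a weight vector $u$ in the simplex $U=\{u\in\mathbb R^k_+:\sum_iu_i=1\}$. Such a vector defines a problem with a single ratio:

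(P$u$)
$$\text{Minimize}_{x\in\mathbb F}\ \ \frac{\sum_iu_i\Phi_i(x)}{\sum_iu_i\Psi_i(x)}.\tag{1.3}$$

Denote its value by $\lambda(u)$ and its solution by $x_u$. Let $\lambda_S$ be the value of (P) when only the ratios with $i\in S$ are kept. If $u$ is supported in $S$, then $\lambda(u)\le\lambda_S\le\lambda^*\le\varphi(x_u)$. With $U_s$ the set of weights having at most $s$ nonzero components, put
$$\Gamma_s=\inf_{u\in U_s}[\varphi(x_u)-\lambda(u)],\qquad \Delta_s=\lambda^*-\max_{|S|\le s}\lambda_S.\tag{1.4}$$
Then $0\le\Delta_s\le\Gamma_s$. A small $\Gamma_s$ means that one problem built from $s$ ratios supplies both a nearly optimal arc and a certificate for it. A large $\Delta_s$ means that no $s$ ratios even determine the optimal value accurately.

For the finite-dimensional counterpart of (P) in $\mathbb R^n$, Helly's theorem gives $\Delta_{n+1}=0$, and $n+1$ weights suffice in the optimality conditions [22]. Without a bound on the dimension, the standard estimate is $O(1/s)$, as in the theory of coresets [8] and the Helly theorem without dimension [1]. It cannot be improved in general [15]. Faster rates are known for approximating one fixed vector of a Hilbert space by a few elements of a compact set [18], also with nonnegative weights [6, 14, 21]. Applied to the subgradients at an optimal arc, such results bound $\lambda^*-\lambda(u)$, but they do not bound $\varphi(x_u)-\lambda^*$ at the same rate.

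For variational problems, we know of no earlier estimate of either quantity in (1.4). We find their exact worst-case orders in four classes. The table assumes $s\ge5$ and the convexity and boundedness conditions of Section 2, with a sufficiently large bound $K$. The implied constants depend on $K$ and, except in the first row, on $n$. They do not depend on $k$, $m$, or the norms.

| Class of problems | Order of $\Gamma_s$ and $\Delta_s$ | Theorems |
|---|---|---|
| Lipschitz gradients and state constraints with a Slater margin; or ratios differing only in their norm terms | $s^{-1}(1+s/n)^{-2}$ | 4.2, 5.2 |
| Lipschitz gradients, constraints bounding the velocity, $n\ge2$ | $s^{-1-2/(n+1)}$ | 4.3, 5.4 |
| Ratios differing only in their norm terms, constant matrices, arbitrary norms, $n\ge3$ | $s^{-3}$ | 4.2, 5.3 |
| The same, with $n\ge2$ and norms that embed isometrically in $L^1$ | $s^{-3-1/(n-1)}$ | 6.1, 6.2 |

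The last two rows show the effect of allowing arbitrary norms. For $n=2$, every norm falls under the last row, and the exponent is $4$. For each $n\ge3$, arbitrary norms are strictly harder than Euclidean ones. The upper bounds are existence results, and the extremal problems depend on $s$. All the extremal problems have $\Psi_i\equiv1$, so the same orders hold for ordinary minmax problems.

Section 2 contains the assumptions and the basic properties of (P$u$). In Section 3 we prove a general sparsity theorem for the dual weights. Upper bounds are derived from it in Section 4, and matching lower bounds are constructed in Section 5. Section 6 treats square roots of quadratic forms and related norms.

**2. Preliminaries.** We write $|\cdot|$ for the Euclidean norm, $v$ for the velocity variable, and $\nabla_2,\nabla_3$ for the gradients in $x$ and $v$. The gradients of $f_i$ and $g_i$ in $(x,v)$ are assumed to grow at most linearly, so that $\Phi_i$ and $\Psi_i$ are continuous on $H^1$. A number $K\ge1$ is fixed, and the following conditions hold throughout.

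- (a) The functions $f_i-|v|^2/(2K)$, $-g_i$, and $h_j$ are convex in $(x,v)$.
- (b) $\|A_i(t)x\|_{L(i)}\le K|x|$ and $\|B_i(t)x\|_{M(i)}\le K|x|$.
- (c) $\mathbb F\ne\emptyset$ and $\lambda^*\le K$. On $\mathbb F$, $\Phi_i\ge0$ and $1/K\le\Psi_i\le K$.

The next four conditions are assumed only where they are named.

- (L) The gradients of $f_i,g_i$ in $(x,v)$ are $K$-Lipschitz in $(x,v)$ and bounded by $K$ at $(x,v)=(0,0)$. Moreover, $\nabla_3f_i,\nabla_3g_i$ are $K$-Lipschitz in $t$.
- (S) The $h_j$ do not depend on $v$. There is $\bar x\in\mathbb F$ with $|\bar x|,|\dot{\bar x}|\le K$ such that $\bar x(t)+z$ satisfies the inequalities in (1.2) for all $t$ and all $|z|\le1/K$.
- (B) Every $x\in\mathbb F$ satisfies $|x|,|\dot x|\le K$ a.e.
- (N) The differences $f_i-f_1$ and $g_i-g_1$ do not depend on $(x,v)$. That is, the ratios differ only in their norm terms and in additive constants.

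Let $X=H^1_0([0,1];\mathbb R^n)$, with norm $\|h\|=\|\dot h\|_{L^2}$ and dual norm $\|\cdot\|_*$. The letters $c$ and $C$ denote positive constants that may change from line to line.

**LEMMA 2.1.** *Let $u\in U$, $\lambda=\lambda(u)$, $G_i=\Phi_i-\lambda\Psi_i$, and*
$$V_i(t,x)=\|A_i(t)x\|_{L(i)}+\lambda\|B_i(t)x\|_{M(i)}.$$
*Then (P$u$) has a unique solution $y=x_u$, and $\sum_iu_iG_i(y)=0$. There are measurable $\xi_i(t)\in\partial V_i(t,y(t))$ such that the functionals*
$$\ell_i(h)=\int_0^1\big[(\nabla_2f_i-\lambda\nabla_2g_i+\xi_i)\cdot h+(\nabla_3f_i-\lambda\nabla_3g_i)\cdot\dot h\big]dt,\tag{2.1}$$
*with gradients taken at $(t,y,\dot y)$, satisfy, for all $x\in\mathbb F$,*
$$G_i(x)\ge G_i(y)+\ell_i(x-y)+\frac{\|x-y\|^2}{2K},\tag{2.2}$$
$$\sum_iu_i\ell_i(x-y)\ge0.\tag{2.3}$$

**PROOF.** Since $0\le\lambda\le K$, the function $G=\sum_iu_iG_i$ is continuous and strongly convex on the closed convex set $\mathbb F$. By (c), its infimum there is zero. It therefore has exactly one zero $y$ in $\mathbb F$, and this is the solution of (P$u$).

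Optimality gives $\ell\in\partial G(y)$ with $\ell(x-y)\ge0$ on $\mathbb F$. The sum rule and the usual formula for subgradients of integral functionals [9] give $\ell=\sum_iu_i\ell_i$, with $\ell_i$ as in (2.1). Inequality (2.2) follows from (a). $\square$

We call $(\ell_i)$ a *subgradient system* at $u$. Note that $|\xi_i|\le K+K^2$, that (2.2) holds for every measurable choice of the subgradients $\xi_i$, and that (2.3) involves them only through $\sum_iu_i\xi_i$.

Write $\xi_i=A_i^T\alpha^i+\lambda B_i^T\beta^i$, where $\alpha^i,\beta^i$ are subgradients of the two norms. Then (2.3) is the constraint (4.7) of the dual problem $(\tilde{\mathrm D}\mathrm I)$ in [23], with zero constraint multipliers and with measurable $\alpha^i,\beta^i$. Thus $\varphi(x_u)-\lambda(u)$ is the duality gap of a dual feasible solution whose arc is also primal feasible. If $x^*$ solves (P), then (2.2) and (2.3) give
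$$\|x_u-x^*\|^2\le2K^2[\lambda^*-\lambda(u)],$$
so a small gap also makes $x_u$ close to $x^*$.

**LEMMA 2.2.** *The function $\lambda(\cdot)$ is upper semicontinuous on $U$, and $\lambda_S$ is the maximum of $\lambda(u)$ over the weights supported in $S$.*

**PROOF.** The function $\lambda(\cdot)$ is an infimum of continuous functions. The convex inequalities $\Phi_i-\lambda_S\Psi_i<0$, $i\in S$, have no common solution in $\mathbb F$. By the theorem of the alternative [10], some convex combination of their left-hand sides is nonnegative on $\mathbb F$. Its weights satisfy $\lambda(u)\ge\lambda_S$, and the reverse inequality is clear. $\square$

**3. Sparse dual weights.** In this section, we maximize the dual function $\lambda(\cdot)$ of [3] after subtracting a concave penalty. The first-order condition will bound the duality gap, and the second-order condition will bound the support.

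The penalty is that of [24], and second-order conditions were used to prove sparsity under such penalties in [17]. The trace argument below is familiar from iterated rounding [2]. A variational approach to sparsification is also taken in [11]. Our version allows the subgradients and the approximating space to vary with $u$. This is needed because the subgradients of a norm can jump.

**LEMMA 3.1.** *In the notation of Lemma 2.1, if $w=u+z\in U$, then*
$$[\lambda(w)-\lambda]\sum_iw_i\Psi_i(x_w)\ge\sum_iz_iG_i(y)-\frac K2\Big\|\sum_iz_i\ell_i\Big\|_*^2.\tag{3.1}$$

**PROOF.** The left-hand side equals $\sum_iw_iG_i(x_w)$. By (2.2), (2.3), and $\sum_iu_iG_i(y)=0$, this is at least
$$\sum_iz_iG_i(y)+\sum_iz_i\ell_i(x_w-y)+\frac{\|x_w-y\|^2}{2K}.$$
Completing the square gives (3.1). $\square$

**THEOREM 3.2** (sparse duality). *Let $\omega>0$ and let $D\ge0$ be an integer. Suppose that every $u\in U$ has a subgradient system whose members $\ell_i$ with $u_i>0$ lie within distance $\omega$ of an affine subspace of $X^*$ of dimension at most $D$. The subspace may depend on $u$. Then, for every integer $q\ge1$,*
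$$\Gamma_{q+2D+4}\le\frac{2K^4\omega^2}{q}.\tag{3.2}$$

**PROOF.** Put $\varepsilon=2K^2\omega^2/q$, and define
$$Q(r)=\varepsilon\Big(r-\frac{qr^2}2\Big)\quad(0\le r\le1/q),\qquad Q(r)=\frac{\varepsilon}{2q}\quad(r\ge1/q).$$
By Lemma 2.2, $\lambda(u)-\sum_iQ(u_i)$ attains its maximum at some $u\in U$. We use the notation of Lemma 2.1 at this point.

To bound the gap, fix $j$ and let $w=(1-\tau)u+\tau e_j$, where $e_j$ is the $j$th vertex of $U$ and $0<\tau<1$. Since $Q$ is nondecreasing and $\varepsilon$-Lipschitz, the penalty increases by at most $\varepsilon\tau$. Hence $\lambda(w)-\lambda\le\varepsilon\tau$, and (3.1) gives $K\varepsilon\tau\ge\tau G_j(y)-O(\tau^2)$. Thus $G_j(y)\le K\varepsilon$ for every $j$, including those with $u_j=0$. Dividing by $\Psi_j(y)\ge1/K$, we obtain
$$\varphi(y)-\lambda\le K^2\varepsilon=2K^4\omega^2/q.$$

To bound the support, let $J=\{i:0<u_i<1/q\}$. For $i\in J$, write $\ell_i=\ell^0+p_i+r_i$, where the $p_i$ lie in a linear space of dimension at most $D$ and $\|r_i\|_*\le\omega$. The space
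$$Z=\Big\{z\in\mathbb R^J:\ \sum_iz_i=0,\ \ \sum_iz_iG_i(y)=0,\ \ \sum_iz_ip_i=0\Big\}$$
has dimension at least $|J|-D-2$. For small $z\in Z$, we have $u\pm z\in U$, and (3.1) yields
$$\lambda(u\pm z)\ge\lambda-\frac{K^2}2\Big\|\sum_iz_ir_i\Big\|_*^2.$$
For at least one of the two signs, the penalty decreases by at least $\varepsilon q|z|^2/2$. Maximality and homogeneity therefore imply
$$\Big\|\sum_iz_ir_i\Big\|_*^2\ge\frac{\varepsilon q}{K^2}|z|^2=2\omega^2|z|^2,\qquad z\in Z.$$
Sum this over an orthonormal basis of $Z$. The left-hand sides add up to at most the trace of the Gram matrix of the $r_i$, which is at most $|J|\omega^2$. Hence $2(|J|-D-2)\le|J|$, that is, $|J|\le2D+4$. At most $q$ further components satisfy $u_i\ge1/q$. $\square$

**4. Upper bounds.** We now estimate $\omega$ and $D$. The norms contribute only to the coefficient of $h$ in (2.1), and that part is handled by the following lemma.

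**LEMMA 4.1.** *Let $a\in L^2([0,1];\mathbb R^n)$ and let $d\ge1$ be an integer. The functional $h\mapsto\int a\cdot h\,dt$ lies within $\|a\|_{L^2}/d$ of an $nd$-dimensional subspace of $X^*$ that does not depend on $a$.*

**PROOF.** Let a bar denote averaging over $d$ equal subintervals. By Poincaré's inequality,
$$\Big|\int(a-\bar a)\cdot h\,dt\Big|=\Big|\int a\cdot(h-\bar h)\,dt\Big|\le\frac{\|a\|_{L^2}\|h\|}{d}.\qquad\square$$

**THEOREM 4.2.** *Assume either (N), or both (L) and (S). Then, with $C$ depending only on $K$,*
$$\Gamma_s\le\frac{C}{s(1+s/n)^2},\qquad s\ge5.\tag{4.1}$$

**PROOF.** We show that Theorem 3.2 applies with $(D,\omega)=(0,C)$, and with $(D,\omega)=(2nd,C/d)$ for every $d\ge1$. This suffices. If $s<10n$, use the first pair and $q=s-4$. Otherwise, use the second pair with $d=\lfloor s/(10n)\rfloor$ and $q=\lfloor s/5\rfloor$.

Under (N), $\ell_i(h)=\ell^0(h)+\int\xi_i\cdot h\,dt$ with $\ell^0$ independent of $i$. The assertion follows from Lemma 4.1.

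Now assume (L) and (S), and fix $u$. The function $G=\sum_iu_iG_i$ has a subgradient of norm at most $C$ at $\bar x$, and $G(y)\le G(\bar x)$. Strong convexity gives $\|y-\bar x\|\le C$. By (L), both coefficients in (2.1) have $L^2$ norm at most $C$. This gives the pair $(0,C)$, and Lemma 4.1 applies to the coefficient of $h$.

It remains to treat $P_i(t)=(\nabla_3f_i-\lambda\nabla_3g_i)(t,y,\dot y)$. Put $P=\sum_iu_iP_i$ and $\ell=\sum_iu_i\ell_i$. If $h\in X$ and $\sup|h|\le1/K$, then $\bar x\pm h\in\mathbb F$. By (2.3), $|\ell(h)|\le\ell(\bar x-y)\le C$. Consequently,
$$\Big|\int_0^1P\cdot\dot h\,dt\Big|\le C\sup|h|,\qquad h\in X,$$
so $P$ agrees a.e. with a function of total variation at most $C$.

The map $v\mapsto\sum_iu_i(\nabla_3f_i-\lambda\nabla_3g_i)$ is strongly monotone with modulus $1/K$. Together with (L), this gives, for $t,t'$ outside a null set,
$$|\dot y(t)-\dot y(t')|\le C\big(|P(t)-P(t')|+|t-t'|+|y(t)-y(t')|\big).$$
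Thus the curve $t\mapsto(t,y,\dot y)$ has essential variation at most $C$. Divide $[0,1]$ into at most $d$ intervals on whose interiors its essential oscillation is at most $C/d$. By (L), every $P_i$ is within $C/d$, a.e., of a step function on these intervals. The corresponding functionals form a space of dimension at most $nd$. $\square$

When the constraints involve $\dot x$, the curve $(t,y,\dot y)$ may fill a region of dimension $n+1$. This accounts for the next exponent.

**THEOREM 4.3.** *Assume (L) and (B). Then, with $C$ depending only on $K$ and $n$,*
$$\Gamma_s\le Cs^{-1-2/(n+1)},\qquad s\ge5.\tag{4.2}$$

**PROOF.** The coefficients in (2.1) are bounded by $C$, so $(D,\omega)=(0,C)$ is admissible. This covers bounded $s$.

Divide the range of $(t,\dot y)$ into at most $Cd^{n+1}$ cubes of side $1/d$. Since $y$ is $K$-Lipschitz, each $P_i$ oscillates by at most $C/d$ on the preimage of each cube. Together with Lemma 4.1, this shows that $(D,\omega)=(Cd^{n+1},C/d)$ is admissible. For large $s$, apply Theorem 3.2 with $q=\lfloor s/5\rfloor$ and $d=\lfloor cs^{1/(n+1)}\rfloor$, where $c$ is small. $\square$

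**5. Lower bounds.** In this section, $g_i=1$ and $B_i=0$, so that $\Psi_i\equiv1$. Since $\lambda_S$ increases with $S$, it is enough to consider sets with $|S|=s$.

Fix a smooth function $\chi$ with compact support in $(0,1)$ and mean zero, such that $|\chi|\le1$, $\chi=1$ on $[1/8,3/8]$, and $\chi=-1$ on $[5/8,7/8]$. The standard basis of $\mathbb R^n$ is denoted by $e_1,\dots,e_n$.

**LEMMA 5.1.** *Let $k\ge2s$ be a power of two. There are vectors $\sigma_1,\dots,\sigma_k\in\{0,\pm1\}^k$ with sum zero and with the following property. For each $S$ with $|S|=s$, there is $\zeta\in[-1,1]^k$ such that*
$$\sigma_i\cdot\zeta=-|\zeta|^2\le-1,\qquad i\in S.$$

**PROOF.** Take the rows of a Sylvester–Hadamard matrix, with the column of ones replaced by zeros. Their sum is zero, and $\sigma_i\cdot\sigma_j=k\delta_{ij}-1$. The vector $\zeta=-s^{-1}\sum_{j\in S}\sigma_j$ satisfies $|\zeta|^2=-\sigma_i\cdot\zeta=(k-s)/s$ for $i\in S$. $\square$

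**THEOREM 5.2.** *For all $n,s\ge1$, there is a problem without inequality constraints that satisfies (N), (L), and (S) with $K=3$, and for which*
$$\Delta_s\ge\frac{c}{s(1+s/n)^2}.$$
*The constant $c$ is absolute.*

**PROOF.** Let $k$ be the power of two with $2s\le k<4s$. Put $n'=\min(n,k)$ and $N=\lceil k/n'\rceil$. Choose distinct functions $\psi_1,\dots,\psi_k$ from the list $\chi(Nt-l)e_r$, $0\le l<N$, $1\le r\le n'$. They are orthogonal in $L^2$, and so are their derivatives. Set
$$b_i=n'^{-1/2}\sum_j\sigma_{ij}\psi_j,$$
so that $|b_i|\le1$ and $\int b_i\,dt=0$. Take $x^a=x^b=e_1$ and
$$\Phi_i(x)=\int_0^1\Big[1+\tfrac12|\dot x|^2-2e_1\cdot x+|(2e_1+b_i(t))\cdot x|\Big]dt.$$
For $h\in X$,
$$\Phi_i(e_1+h)\ge1+\int_0^1\big[\tfrac12|\dot h|^2+b_i\cdot h\big]dt\ge\tfrac12,$$
and the first inequality is an equality when $|h|\le1/3$. Averaging over $i$ shows that $\lambda^*=1$.

Given $S$, take $h=\tau N^{-2}n'^{-1/2}\sum_j\zeta_j\psi_j$, with $0<\tau\le1/3$. For $i\in S$,
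$$\Phi_i(e_1+h)-1=\frac{|\zeta|^2}{n'N^3}\Big(\frac{\tau^2}2\|\dot\chi\|_{L^2}^2-\tau\|\chi\|_{L^2}^2\Big).$$
A small absolute $\tau$ gives $\Delta_s\ge c/(n'N^3)$. This is at least $c/s$ if $k\le n$, and at least $cn^2/s^3$ if $k>n$. $\square$

The matrices in this example oscillate in time. With arbitrary norms, the same order is forced by autonomous problems of the simplest kind.

**THEOREM 5.3.** *For all $n\ge3$ and $s\ge1$, there are end points and norms on $\mathbb R^n$ such that the problem*
$$\text{Minimize }\ \max_{1\le i\le k}\int_0^1\big[\tfrac12|\dot x|^2+\|x\|_{L(i)}\big]dt$$
*satisfies (N), (L), and (S) with $K=5$, and has $\Delta_s\ge cs^{-3}$. The constant $c$ is absolute.*

**PROOF.** Let $\bar x$ solve $\ddot{\bar x}=\nu$, where $\nu=\bar x/|\bar x|$, with $\bar x(0)=2e_1$ and $\dot{\bar x}(0)=e_2$. Use its end points in the problem. The arc lies in the plane of $e_1,e_2$. Since $|\bar x-2e_1-te_2|\le1/2$ on $[0,1]$, we have $3/2\le|\bar x|\le3$. Conservation of angular momentum shows that its polar angle $\vartheta$ satisfies $\dot\vartheta=2/|\bar x|^2\in[2/9,8/9]$.

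With $k$ as in the preceding proof, put $b_i(t)=\sum_j\sigma_{ij}\chi(kt-j+1)$ and
$$\|x\|_{L(i)}=\max\Big\{\tfrac14|x|,\ \max_{0\le t\le1}\big|(\nu(t)+b_i(t)e_3)\cdot x\big|\Big\}.$$
Then $\|\bar x(t)\|_{L(i)}=|\bar x(t)|$. Since $\sum_ib_i=0$, we also have $k^{-1}\sum_i\|x\|_{L(i)}\ge\nu(t)\cdot x$ for all $t$ and $x$. The arc $\bar x$ minimizes $\int[\frac12|\dot x|^2+\nu\cdot x]\,dt$. Hence it solves (P), and $\Phi_i(\bar x)=\lambda^*\le5$ for every $i$.

For $|r|\le1/4$, the definition of the norm reduces to
$$\|\bar x(t)+re_3\|_{L(i)}=\max_{t'}\big[|\bar x(t)|\cos(\vartheta(t')-\vartheta(t))+b_i(t')r\big].$$
The function $b_i$ is $Ck$-Lipschitz, so the right-hand side is at most
$$|\bar x(t)|+b_i(t)r+\max_{\delta}\big(-c\delta^2+Ck|\delta||r|\big)\le|\bar x(t)|+b_i(t)r+Ck^2r^2.$$
Given $S$, take $r(t)=\tau k^{-2}\sum_j\zeta_j\chi(kt-j+1)$, with $0<\tau\le1/4$. For $i\in S$,
$$\Phi_i(\bar x+re_3)-\lambda^*\le k^{-3}|\zeta|^2\big(C\tau^2-\tau\|\chi\|^2_{L^2}\big).$$
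A small absolute $\tau$ completes the proof. $\square$

**THEOREM 5.4.** *Let $n\ge2$. There are $K$ and $c$, depending only on $n$, with the following property. For every $s\ge1$, some problem satisfying (L), (B), and Slater's condition has $\Delta_s\ge cs^{-1-2/(n+1)}$.*

**PROOF.** Let $N$ be the least power of two with $k=N^{n+1}\ge2s$, so that $k\le Cs$. Identify each index $j\le k$ with a pair $(l_j,v_j)$. Here $0\le l_j<N$, and $v_j$ is the center of one of the $N^n$ equal subcubes of $[0,1]^n$. Choose a unit vector $a_j$ orthogonal to $v_j$.

Let $\rho$ be a smooth cutoff with $0\le\rho\le1$, equal to $1$ for $|z|\le1/4$ and supported in $|z|<1/2$. Put
$$\psi_j(t,v)=N^{-1}\chi(Nt-l_j)\,\rho(N(v-v_j))\,a_j\cdot(v-v_j).$$
These functions have disjoint supports, and their derivatives of order at most two are bounded by $C$.

Choose pairwise disjoint closed intervals $I_j^\pm$ of length $1/(8k)$ on which $\chi(Nt-l_j)=\pm1$. Choose a smooth $w:[0,1]\to[0,1]^n$ equal to $v_j$ on $I_j^\pm$. Let $\bar x(t)=\int_0^tw$, and use its end points. Take $A_i=0$ and
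$$f_i(t,v)=\tfrac12|v|^2+\tau\sum_j\sigma_{ij}\psi_j(t,v)+c_i.$$
Here $\tau=\tau(n)\le1/4$ is so small that $f_i-|v|^2/4$ is convex. The constants $c_i$ are chosen so that every $\Phi_i(\bar x)$ equals $\lambda_0=2+\frac12\int|w|^2dt$. Then $f_i\ge0$ and $k^{-1}\sum_if_i=2+\frac12|v|^2$.

Impose the constraints
$$w(t)\cdot(w(t)-\dot x)\le\delta,\qquad|\dot x|^2\le(\sqrt n+1)^2,\qquad\text{where }\delta=\frac{\tau^2}{16kN^2}.$$
The arc $\bar x$ satisfies them strictly. For $x\in\mathbb F$,
$$\varphi(x)\ge2+\tfrac12\int|\dot x|^2dt\ge\lambda_0+\int w\cdot(\dot x-w)\,dt\ge\lambda_0-\delta.$$

Given $S$, let $\dot x=w\pm\tau N^{-1}\zeta_ja_j$ on $I_j^\pm$, and $\dot x=w$ elsewhere. This arc has the correct end points. It is feasible because $a_j\cdot v_j=0$. For $i\in S$,
$$\Phi_i(x)-\lambda_0=\frac{\tau^2}{4kN^2}\Big(\tfrac12|\zeta|^2+\sigma_i\cdot\zeta\Big)\le-2\delta.$$
Hence $\Delta_s\ge\delta\ge cs^{-1-2/(n+1)}$. $\square$

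**6. Problems with square roots of quadratic forms and related norms.** We finally consider the following condition, for $n\ge2$.

- (Z) The matrices $A_i,B_i$ are constant. Each of the seminorms $\|A_ix\|_{L(i)}$ and $\|B_ix\|_{M(i)}$ has the form $\int_\Sigma|\theta\cdot x|\,d\mu(\theta)$, where $\mu$ is a finite nonnegative measure on the unit sphere $\Sigma\subset\mathbb R^n$.

This representation holds whenever the norms embed isometrically in $L^1$ [4]. It covers $\ell_p$ norms with $1\le p\le2$, and in particular the terms $[x^TPx]^{1/2}$ of [23, Section 7] with $P$ constant. For $n=2$, it holds for every seminorm.

Our arguments borrow from the approximation of zonoids by zonotopes: packing for the upper bound, as in [19], and spherical harmonics for the lower bound, as in [5]. In this section, constants depend on $K$ and $n$.

We use Haussler's packing lemma [13], in the form given in [20, Lemma 5.14]. Suppose that a family of measurable subsets of a probability space cuts at most $Cp^{\,n-1}$ distinct subsets out of any $p$ points. Then any subfamily whose pairwise symmetric differences have measure greater than $\delta$ has at most $C'\delta^{-(n-1)}$ members. Here $C'$ depends only on $C$ and $n$.

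**THEOREM 6.1.** *Let $n\ge2$, and assume (N) and (Z). Then*
$$\Gamma_s\le Cs^{-3-1/(n-1)},\qquad s\ge5.\tag{6.1}$$

**PROOF.** Fix $u$ and write $V_i(x)=\int|\theta\cdot x|\,d\mu_i$. Integrating (b) over $\Sigma$ gives $\mu_i(\Sigma)\le C$. Put $\mu=\sum_iu_i\mu_i$ and $V=\sum_iu_iV_i$. Then $\xi(t)=\sum_iu_i\xi_i(t)$ belongs to
$$\mathcal Z=\partial V(0)=\Big\{\int\sigma(\theta)\theta\,d\mu:\ |\sigma|\le1\Big\},$$
and $\xi(t)\cdot y(t)=V(y(t))$.

We first choose the $\xi_i$ in a coordinated way. For an orthonormal basis $Y=(y_1,\dots,y_n)$, let $\sigma_Y(\theta)$ be the sign of the first nonzero number among $\theta\cdot y_1,\dots,\theta\cdot y_n$. Taking supporting hyperplanes successively, we see that each extreme point of $\mathcal Z$ lexicographically maximizes $(z\cdot y_1,\dots,z\cdot y_n)$ over $z\in\mathcal Z$ for some $Y$. It therefore equals $\int\sigma_Y(\theta)\theta\,d\mu$. By Carathéodory's theorem,
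$$\xi(t)=\int\sigma_t(\theta)\theta\,d\mu,\qquad\sigma_t=\sum_{l=0}^n\rho_l(t)\sigma_{Y_l(t)},$$
where the $\rho_l(t)$ are nonnegative with sum one. The integral is a Borel function of the parameters $\rho_l,Y_l$. They can thus be chosen Lebesgue measurable in $t$, by the Jankov–von Neumann selection theorem [16, Theorem 18.1].

The equality $\xi(t)\cdot y(t)=V(y(t))$ forces $\sigma_t(\theta)\,\theta\cdot y(t)=|\theta\cdot y(t)|$ for $\mu$-a.e. $\theta$. For $u_i>0$, we may therefore replace $\xi_i$ by
$$\xi_i(t)=\int\sigma_t(\theta)\theta\,d\mu_i\in\partial V_i(y(t)).\tag{6.2}$$
The weighted sum is unchanged, so this again gives a subgradient system.

Fix $l$, and consider the sets $T_\theta=\{t:\sigma_{Y_l(t)}(\theta)=1\}$. Their trace on $p$ given times is determined by the signs of $np$ linear forms in $\theta$. There are at most $Cp^{\,n-1}$ such sign patterns. By the packing lemma, for each $d\ge1$ there are at most $Cd$ of these sets such that every $T_\theta$ differs from one of them in measure at most $d^{-1/(n-1)}$. (For $n=2$, this is immediate, since each $t$ enters and leaves $T_\theta$ once as $\theta$ goes around the circle.)

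It follows that all the functions $t\mapsto\sigma_t(\theta)$ lie within $Cd^{-1/(2n-2)}$, in $L^2$, of one space of dimension at most $Cd$. By (6.2) and Minkowski's inequality, the same is true of the $\xi_i$ with $u_i>0$, in a space of vector functions. Apply Lemma 4.1 to the remainders. In view of (N), Theorem 3.2 applies with
$$D\le Cd,\qquad\omega=Cd^{-1-1/(2n-2)}.$$
Taking $d$ and $q$ proportional to $s$ proves (6.1) for large $s$. Bounded $s$ is covered by Theorem 4.2. $\square$

The exponent is optimal already for quadratic forms of rank one.

**THEOREM 6.2.** *For all $n\ge2$ and $s\ge1$, there is a problem without inequality constraints that satisfies (N) and (Z) with $K=2$, has $\Psi_i\equiv1$ and norm terms $|\theta_i\cdot x|$, and for which*
$$\Delta_s\ge cs^{-3-1/(n-1)}.$$

**PROOF.** Let $dy$ be the normalized measure on $\Sigma$. A subscript $l$ on a function or measure on $\Sigma$ denotes its spherical harmonic component of degree $l$. We use three classical facts.

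(i) The cosine transform $F\mapsto\int|\theta\cdot y|F(\theta)\,d\theta$ multiplies harmonics of even degree $l\ge2$ by a number $\eta_l$ with $|\eta_l|\ge cl^{-(n+2)/2}$; see [5] and [12, Section 3.4].

(ii) The Jackson kernel
$$\kappa_R(\cos\vartheta)=\mathrm{const}\cdot\Big(\frac{\sin(R\vartheta/2)}{\sin(\vartheta/2)}\Big)^{2n},\qquad\int\kappa_R(y\cdot z)\,dy=1,$$
is a nonnegative polynomial of degree at most $nR$ in $\cos\vartheta$. Its maximum $\kappa_R(1)$ is comparable to $R^{n-1}$, and its second moment in $\vartheta$ is at most $CR^{-2}$. Convolution with $\kappa_R$ multiplies harmonics of degree $l$ by a number in $[-1,1]$. By the Funk–Hecke formula and Bernstein's inequality, this number is at least $1-Cl^2/R^2$.

(iii) By Carathéodory's theorem, for each $R\ge1$ there is a quadrature rule on $\Sigma$ with positive weights and at most $CR^{n-1}$ nodes that is exact up to degree $R$.

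Choose the least $R_0$ with $\kappa_{R_0}(1)\ge4s$, and put $L=nR_0$. Thus $L^{n-1}\le Cs$. Choose $R_1$ with $L\le R_1\le CL$ so that the multipliers of $\kappa=\kappa_{R_1}$ are at least $1/2$ up to degree $L+1$. Let $\theta_1,\dots,\theta_k$ and $\bar u\in U$ be the nodes and weights of a rule exact up to degree $2nR_1$, with $k\le Cs$. For $u\in U$, put
$$\xi_u(y)=\sum_iu_i\operatorname{sign}(\theta_i\cdot y)\theta_i,\qquad E_u=\kappa*(\xi_u-\xi_{\bar u}).$$

*Step 1: an estimate for sparse weights.* We claim that
$$\int_\Sigma|E_u|^2dy\ge cL^{-n},\qquad u\in U_s.\tag{6.3}$$
Let $\mu$ be the measure with masses $u_i/2$ at $\pm\theta_i$. It has at most $2s$ atoms, so (ii) gives
$$\sum_{l\le L}\|\mu_l\|_{L^2}^2\ge\iint\kappa_{R_0}(y\cdot z)\,d\mu(y)\,d\mu(z)\ge\frac{\kappa_{R_0}(1)}{2s}\ge2.$$
The term $l=0$ equals $1$, and the odd terms vanish.

Let $V(y)=\sum_i(u_i-\bar u_i)|\theta_i\cdot y|$. Exactness of the rule gives $V_l=\eta_l\mu_l$ for even $l$ with $2\le l\le L$. Let $H$ be the tangential gradient of $\sum_{l\le L}V_l$. Its components are polynomials of degree at most $L+1$. The tangential part of $\xi_u-\xi_{\bar u}$ is the tangential gradient of $V$. Hence, by (i),
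$$\int(\xi_u-\xi_{\bar u})\cdot H\,dy=\int|H|^2dy=\sum_{2\le l\le L}l(l+n-2)\|V_l\|_{L^2}^2\ge cL^{-n}.$$
The projection of $\xi_u-\xi_{\bar u}$ onto degrees at most $L+1$ therefore has squared norm at least $cL^{-n}$. The choice of $\kappa$ yields (6.3).

*Step 2: averaged functionals.* List each $\theta_i$ exactly $\lceil k\bar u_i\rceil$ times. This gives $M$ points, with $k\le M\le2k$. Let $z(t)$ take these values on $M$ consecutive equal subintervals of $[0,1]$. Since the rule is exact for $|E_u|^2$,
$$\int_0^1|E_u(z(t))|^2dt\ge\tfrac12\int_\Sigma|E_u|^2dy.\tag{6.4}$$
Put $b(t)=(\kappa*\xi_{\bar u})(z(t))$, so that $|b|\le1$. For $h\in X$, define
$$J_i(h)=2+\int_0^1\Big[\tfrac12|\dot h|^2-b\cdot h+\int_\Sigma\big(|\theta_i\cdot(y+h)|-|\theta_i\cdot y|\big)\kappa(y\cdot z(t))\,dy\Big]dt.$$
Convexity gives $\sum_i\bar u_iJ_i\ge2$ on $X$.

For real $a\ne0$ and $r$, the quantity $|a+r|-|a|-r\operatorname{sign}a$ is at most $2|r|$, and it vanishes unless $|a|\le|r|$. Also, $\kappa\le Cs$, and the set $\{y:|\theta_i\cdot y|\le|r|\}$ has measure at most $C|r|$. Therefore
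$$\sum_iu_iJ_i(h)\le2+\int_0^1\big[\tfrac12|\dot h|^2+E_u(z(t))\cdot h+Cs|h|^2\big]dt.$$
Take $h(t)=-\tau s^{-2}|\sin(\pi Mt)|\,E_u(z(t))$, which belongs to $X$. Since $M\le Cs$, the last integral is at most
$$s^{-2}\Big(C\tau^2-\frac{2\tau}\pi\Big)\int_0^1|E_u(z(t))|^2dt.$$
Choose $\tau$ small. By (6.3) and (6.4),
$$\inf_X\sum_iu_iJ_i\le2-cs^{-2}L^{-n}\le2-cs^{-3-1/(n-1)},\qquad u\in U_s.\tag{6.5}$$

*Step 3: realization by problems of the form (P).* Choose smooth arcs $\bar x_j$, vanishing at both ends and with $|\bar x_j|\le1$, such that
$$\int_0^1\Theta(t,\bar x_j(t))\,dt\longrightarrow\int_0^1\!\!\int_\Sigma\Theta(t,y)\,\kappa(y\cdot z(t))\,dy\,dt\tag{6.6}$$
for every continuous $\Theta$. To construct them, divide each of the $M$ subintervals into $j$ equal parts. On each part, take a step function whose distribution tends weakly to $\kappa(y\cdot z(t))\,dy$ as $j\to\infty$. Then smooth the result by changing it on a set of measure at most $1/j$. Also choose smooth $b_j$, with $|b_j|\le1$, converging to $b$ in $L^1$.

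Consider (P) with zero end points, $\Psi_i\equiv1$, norm terms $|\theta_i\cdot x|$, and
$$f_i(t,x,v)=2+\tfrac12|v-\dot{\bar x}_j(t)|^2-b_j(t)\cdot(x-\bar x_j(t))-\int_0^1|\theta_i\cdot\bar x_j(t')|\,dt'.$$
We have $\Phi_i(\bar x_j)=2$ and $\Phi_i(\bar x_j+h)\ge2+\frac12\|h\|^2-2\|h\|\ge0$. The same bounds hold for $J_i$. Thus (a)–(c), (N), and (Z) hold with $K=2$, and every weighted minimization may be restricted to $\|h\|\le4$.

This ball is precompact in the uniform norm. By (6.6), $\Phi_i(\bar x_j+h)\to J_i(h)$ uniformly on it. Consequently, $\lambda(u)\to\inf_X\sum_iu_iJ_i$ uniformly on $U$. For large $j$, the theorem now follows from $\lambda^*\ge\lambda(\bar u)\to2$, (6.5), and Lemma 2.2. $\square$

The reference arcs in this proof oscillate rapidly, which (N) permits because it places no bound on the common part of the integrands. We have not determined whether the exponent $3+1/(n-1)$ remains optimal under (Z) for autonomous integrands. For arbitrary norms and $n\ge3$, Theorem 5.3 shows that autonomy does not improve the exponent $3$.
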